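\documentclass[journal,letterpaper,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A short proof of tree identifiability for 2-tree
Jukes-Cantor and Kimura 2-parameter mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the sites of a DNA alignment evolve on two trees, one would like the
site pattern distribution to reveal both. Allman, Petrovi\'c, Rhodes, and
Sullivant proved that generically it does, under the JC and K2P models.
Their argument reduces to trees with at most six leaves and then examines
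the possible configurations. We give a short proof that treats both models
and all numbers of taxa together, with no enumeration of trees and no
computation. One family of linear forms detects which systems of paths are
disjoint in at least one of the two trees. The trees are recovered from
this information using the fact that a vector space is not the union of
two proper subspaces. Since the forms are nonnegative on the models, the
proof also identifies the trees for every choice of positive, finite
branch lengths and positive mixing weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A tree can be inferred consistently from sequence data only if it is
determined by the distribution of site patterns. For mixture models, in
which different sites follow different processes, this may fail. Matsen
and Steel \cite{MS} found 2-state mixtures on one quartet tree that
produce the same distribution as an unmixed process on another.

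For DNA models the situation is better. Allman, Petrovi\'c, Rhodes, and
Sullivant \cite{APRS} proved that the two trees of a Jukes-Cantor (JC) or
Kimura 2-parameter (K2P) mixture are generically identifiable on $n\ge4$
taxa. Their proof begins with secant dimensions, obtained from Draisma's
tropical bound \cite{Draisma}. For JC this step uses a rank coming from
toric degenerations of the Grassmannian, and for K2P a rank calculation
with a $15\times34$ matrix. The proof continues with a quartet invariant,
the six-to-infinity theorem of Matsen, Mossel, and Steel \cite{MMS}, a
case analysis of pairs of 5- and 6-leaf trees, and a further invariant
for an exceptional 6-leaf configuration.

Later work has extended the result to other settings. Long and Sullivant
\cite{LS} treated 3-tree JC mixtures, and Hollering and Sullivant
\cite{HS} treated 2-tree mixtures for the 2-state symmetric and Kimura
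3-parameter models. Both papers reduce to six leaves and finish by
computer. Kagy and Sullivant \cite{KS} allow many classes, for trees
with common substructure. We know of no earlier proof of the theorem of
\cite{APRS} that avoids the reduction to small trees.

\medskip

Here we give such a proof. To a tree $T$ we attach the set $\cD(T)$ of
pairs of leaf sets whose path systems in $T$ are disjoint. The linear
invariants of a mixture on $T_1$ and $T_2$ determine
$\cD(T_1)\cup\cD(T_2)$. The main new point is that this union determines
$\{T_1,T_2\}$ for an elementary reason: membership in $\cD(T)$ is a
bilinear condition over $\mathbb F_2$. This observation replaces the
six-to-infinity theorem, the case analysis, and the exceptional case.
Beyond the Fourier parameterization, the proof needs only basic facts
about splits and about dimensions of varieties.

Several ingredients are adapted from earlier work. The plan of combining
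a dimension count with linear invariants is that of \cite{APRS}, and
\cite{LS} uses equality of dimensions to turn a containment into an
equality, as we do. Our dimension count is Draisma's degeneration,
written out directly. The partition of coordinates it uses appears in
\cite{APRS} for $n=4$ and in \cite{LS} for JC, where the JC dimensions
are found for all $n\ge 4$; general group-based models with $n\ge9$ are
covered by \cite{Banos}. Path systems are a standard tool for Hadamard
conjugation \cite{HSnir}. Our linear forms extend Lake's invariants
\cite{Lake}, whose signs were exploited by \v{S}tefankovi\v{c} and Vigoda
\cite{SV}. The full spaces of linear invariants of a single tree have
long been known \cite{SF,HP} (see also \cite{CS}), and we merely select a
convenient family from them. Finally, Lemma~\ref{lem:transfer}(b) is
close in spirit to the recovery of weakly compatible splits from
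quartets \cite{BD}.

\medskip

Section~\ref{sec:prelim} fixes notation for trees, and
Section~\ref{sec:models} recalls the models. Section~\ref{sec:trees}
states and proves the identifiability theorem.
Section~\ref{sec:unmixed} records a consequence of the proof that needs
no genericity assumption.

\section{Preliminaries}
\label{sec:prelim}

All trees are unrooted and binary, with leaf set $[n]=\{1,\dots,n\}$,
$n\ge4$. Removing an edge partitions $[n]$ into two \emph{sides}, which
form a \emph{split} of the tree. An edge \emph{divides} a set of leaves
if that set meets both sides. Two splits are \emph{compatible} if a side
of one is disjoint from a side of the other.

We use the following consequences of the splits-equivalence theorem
\cite[Ch.~3]{SemSt}. The splits of a tree are pairwise compatible. A
split compatible with all the splits of a binary tree is one of them. Of
two distinct binary trees, each has a split that the other lacks.

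Once a leaf $y$ is fixed, the side of a split not containing $y$ is
called a \emph{cluster}. Two sets \emph{overlap} if they are neither
disjoint nor nested. Thus two splits are incompatible exactly when their
clusters overlap.

\smallskip

For $X\subseteq[n]$, let $\cE(X)$ be the set of subsets of $X$ of even
size, and put $\cE=\cE([n])$. These are vector spaces over $\mathbb F_2$,
with symmetric difference as addition. For $S\in\cE$, let $P_T(S)$ be the
set of edges of $T$ having an odd number of elements of $S$ on each side.
The map $P_T$ is $\mathbb F_2$-linear. An internal vertex lies on 0 or 2
edges of $P_T(S)$, and a leaf lies on one exactly when it belongs to $S$.
Hence $P_T(S)$ is a union of vertex-disjoint paths that pair off the
elements of $S$.

\begin{defn}
For a tree $T$, let
\[
\cD(T)=\{(A,B)\in\cE\times\cE : P_T(A)\cap P_T(B)=\emptyset\}.
\]
\end{defn}

Considering pendant edges shows that $A\cap B=\emptyset$ for every
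$(A,B)\in\cD(T)$. Since $P_T$ is linear, the sets $B$ with
$(A,B)\in\cD(T)$ form a subspace of $\cE$ for each fixed $A$, and
likewise with $A$ and $B$ exchanged.

\section{Group-based Models and Their Mixtures}
\label{sec:models}

Let $G=\mathbb Z_2\times\mathbb Z_2$. We work in Fourier coordinates
\cite{ES,SS}, which differ from the site pattern probabilities by an
invertible linear map that does not depend on the tree. Omitting
coordinates that vanish on every tree, they are the $q_g$ with
$g=(g_1,\dots,g_n)\in G^n$ and $\sum_i g_i=0$. We write $|g|$ for the
number of nonzero entries of $g$. For an edge $e$, let $g_e$ be the sum
of the $g_i$ over either side of $e$.

The K2P model on $T$ is parameterized by the map $\psi_T$ with
coordinates
\begin{equation}\label{eq:param}
q_g=\prod_{e}a^e_{g_e},
\end{equation}
where
\[
a^e_{(0,0)}=1,\qquad a^e_{(0,1)}=\alpha_e,\qquad
a^e_{(1,0)}=a^e_{(1,1)}=\beta_e.
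\]
The JC model is the case $\alpha_e=\beta_e$ for all $e$. Fix either
model, and let $m$ be its number of parameters, so $m=2n-3$ for JC and
$m=4n-6$ for K2P. The stochastic parameters form a full-dimensional
subset of $(0,1]^m$, and those with positive, finite branch lengths lie
in $(0,1)^m$.

Let $V_T$ be the Zariski closure of $\psi_T(\mathbb C^m)$ in projective
space. A 2-tree mixture is a point
$\pi\psi_T(s)+(1-\pi)\psi_{T'}(s')$, and the closure of the set of these
points is the join $V_T*V_{T'}$. The affine cone over the join is the
closure of the image of
\begin{equation}\label{eq:cone}
(\lambda,s,\lambda',s')\longmapsto\lambda\psi_T(s)+\lambda'\psi_{T'}(s').
\end{equation}
In particular the join is irreducible. A linear form vanishes on it if
and only if the form vanishes on both $V_T$ and $V_{T'}$.

\smallskip

It will help to index coordinates by sets as well. The first and second
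components of the $g_i$ are the indicator vectors of two sets
$S,C\in\cE$, and we write $q_{S,C}$ for $q_g$. Then \eqref{eq:param}
becomes
\begin{equation}\label{eq:paths}
q_{S,C}=\prod_{e\in P_T(S)}\beta_e
\prod_{e\in P_T(C)\setminus P_T(S)}\alpha_e .
\end{equation}

\section{Identifiability of the Trees}
\label{sec:trees}

In this section we prove the main theorem of \cite{APRS} (Theorem~10 and
Corollary~11 in its arXiv version).

\begin{thm}\label{thm:main}
Let $T_1,T_2,T_3,T_4$ be binary trees on $n\ge4$ taxa, with repetitions
allowed. Under either the JC or the K2P model,
$V_{T_1}*V_{T_2}\subseteq V_{T_3}*V_{T_4}$ implies
$\{T_1,T_2\}=\{T_3,T_4\}$.
\end{thm}

By the theorem, for each of the finitely many pairs
$\{T_3,T_4\}\ne\{T_1,T_2\}$, the parameters on $T_1,T_2$ that map into
$V_{T_3}*V_{T_4}$ form a proper subvariety of the parameter space. Such a
subvariety meets the stochastic parameters in a set of measure zero. This
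gives:

\begin{cor}\label{cor:generic}
For $n\ge4$, the unordered pair of trees in a 2-tree JC or K2P mixture is
generically identifiable, over both the complex and the stochastic
parameter spaces.
\end{cor}

The argument has three steps. All the joins have the same dimension, so a
containment is an equality. Equal joins have the same union
$\cD(T_1)\cup\cD(T_2)$. This union determines the two trees.

\subsection{The Dimension of a 2-Tree Mixture}

\begin{prop}\label{prop:dim}
For any trees $T$ and $T'$, equal or not, $\dim V_T*V_{T'}=2m+1$.
\end{prop}

Let $r_T(g)\in\mathbb R^{m+1}$ be the exponent vector of the monomial
$\lambda\prod_e a^e_{g_e}$, in the variable $\lambda$ and the $m$
parameters of $T$.

\begin{lemma}\label{lem:span}
The vectors $r_T(g)$ with $|g|\le2$ span $\mathbb R^{m+1}$, and so do
those with $|g|\ge3$.
\end{lemma}

\begin{proof}
Write $r=r_T$. The vector $r(0)$ is the unit vector of $\lambda$. Fix a
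nonzero $x\in G$, and let $p_{ij}$ be the sum of the unit vectors of the
parameters $a^e_x$ along the path between leaves $i$ and $j$. Then
$p_{ii}=0$, and for $i\ne j$ we have $p_{ij}=r(g)-r(0)$, where $g$ has
$x$ in positions $i,j$ and $0$ elsewhere. Given an edge $e=uv$, choose
leaves $i,j$ on the side of $u$ whose connecting path contains $u$
(so $i=j=u$ if $u$ is a leaf), and choose $k,l$ similarly for $v$. Then
$p_{ik}+p_{jl}-p_{ij}-p_{kl}$ is twice the unit vector of $a^e_x$. This
proves the first claim.

Let $U$ be the span of the $r(g)$ with $|g|\ge3$. It now suffices to show
that $r(g)\in U$ when $|g|\le2$. Choose four leaves containing the
support of $g$, and number them so that $T$ induces the quartet $12|34$.
Write an index $h$ supported on these leaves as a word $h_1h_2h_3h_4$.
For each edge $e$, the function $h\mapsto h_e$ is one of
$0,h_1,h_2,h_3,h_4,h_1+h_2$. Hence, if $x,y,z$ are the nonzero elements
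of $G$ in any order,
\begin{align}
r(x0x0)+r(yzyz)&=r(x0yz)+r(yzx0),\label{eq:r1}\\
r(xx00)+r(00xx)&=r(0000)+r(xxxx),\label{eq:r2}
\end{align}
and
\begin{multline}\label{eq:r3}
r(xx00)+r(y0y0)+r(0zz0)\\=r(0000)+r(xzy0)+r(yxz0).
\end{multline}
Indeed, in each identity each of those functions takes the same multiset
of values on both sides. (These are familiar binomial invariants
\cite{SS}, written additively.)

Now work modulo $U$, using the symmetries of the quartet. By
\eqref{eq:r1}, $r(h)\equiv0$ whenever $h$ has one nonzero entry in each
cherry. Then \eqref{eq:r3} gives $r(xx00)\equiv r(0000)$, and
symmetrically $r(00xx)\equiv r(0000)$. Substituting in \eqref{eq:r2}
gives $r(0000)\equiv0$. This covers every $h$ with $|h|\le2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
The map \eqref{eq:cone} has $2m+2$ variables, so it is enough to find a
point where its Jacobian has rank $2m+2$. Set the parameters on the
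pendant edges of $T'$ equal to $t>0$, and all other variables equal
to~1. After each column is multiplied by the value of its variable, row
$g$ of the Jacobian is
\[
\bigl(r_T(g),\ t^{|g|}\,r_{T'}(g)\bigr).
\]
Divide the last $m+1$ columns by $t^{5/2}$, and each row with $|g|\ge3$
by $t^{|g|-5/2}$. As $t\to\infty$, row $g$ tends to $(r_T(g),0)$ if
$|g|\le2$, and to $(0,r_{T'}(g))$ if $|g|\ge3$. By Lemma~\ref{lem:span}
the limit has rank $2m+2$. So does the Jacobian, for large $t$.
\end{proof}

\subsection{Linear Invariants from Disjoint Paths}

For disjoint sets $A,B\in\cE$, define the linear form
\[
f_{A,B}=\sum_{C\in\cE}(-1)^{|A\cap C|}\,q_{A\cup B,\,C}.
\]
For $n=4$ and $|A|=|B|=2$ this is a version of Lake's invariant.

\begin{lemma}\label{lem:inv}
Let $s\in(0,1)^m$. Then $f_{A,B}(\psi_T(s))$ is positive if
$(A,B)\in\cD(T)$, and is zero otherwise. Consequently $f_{A,B}$ vanishes
on $V_T$ if and only if $(A,B)\notin\cD(T)$.
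\end{lemma}

\begin{proof}
Put $S=A\cup B$ and $b=\prod_{e\in P_T(S)}\beta_e>0$. Color the vertices
of $T$ black or white at random, as follows. One vertex is colored by a
fair coin. Independently for each edge $e$, the color changes across $e$
with probability $0$ if $e\in P_T(S)$, and with probability
$(1-\alpha_e)/2$ otherwise. Let $R$ be the set of black leaves.

For $C\in\cE$, the paths of $P_T(C)$ pair off $C$, so $|R\cap C|$ has
the same parity as the number of color changes on $P_T(C)$. By
independence and \eqref{eq:paths},
\[
q_{S,C}=b\;\mathbb E\,(-1)^{|R\cap C|}.
\]
The character sum $\sum_{C\in\cE}(-1)^{|(A+R)\cap C|}$ equals $2^{n-1}$
when $R$ is $A$ or its complement, and is $0$ otherwise. These two values
of $R$ are equally likely, so
\[
f_{A,B}(\psi_T(s))=2^n\,b\,\Pr(R=A).
\]

This is positive exactly when some coloring with $R=A$ is constant on
each path of $P_T(S)$. If there is such a coloring, then $P_T(A)$
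consists of the black paths and $P_T(B)$ of the white ones, so
$(A,B)\in\cD(T)$. Conversely, suppose $P_T(A)$ and $P_T(B)$ share no
edge. Then their union is $P_T(S)$, and they share no vertex, since $T$
has no vertex of degree 4. Coloring just the vertices of $P_T(A)$ black
gives the required coloring.

The last assertion follows because $(0,1)^m$ is Zariski dense in
$\mathbb C^m$.
\end{proof}

\subsection{From Paths to Pairs of Trees}

\begin{prop}\label{prop:comb}
If $\cD(T_1)\cup\cD(T_2)=\cD(T_3)\cup\cD(T_4)$, then
$\{T_1,T_2\}=\{T_3,T_4\}$.
\end{prop}

The following lemma carries information from one pair to the other.

\begin{lemma}\label{lem:transfer}
Suppose $\cD(T)\subseteq\cD(T')\cup\cD(T'')$.
\begin{enumerate}
\item[(a)] Let $[n]=X\sqcup Y\sqcup Z$, where each of $X$ and $Z$ is
empty or a side of a split of $T$. Then in at least one of $T'$ and
$T''$, no edge dividing $Y$ divides $X$ or $Z$.
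\item[(b)] Every split of $T$ is a split of $T'$ or of $T''$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cA=\cE(X)+\cE(Z)$ and $\cB=\cE(Y)$. In any tree, an edge lies in
the path system of some member of $\cB$ exactly when it divides $Y$, and
in that of some member of $\cA$ exactly when it divides $X$ or $Z$. So a
tree has the property in (a) if and only if its set $\cD$ contains
$\cA\times\cB$. The tree $T$ has the property, because its splits are
compatible. Therefore
\[
\cA\times\cB\subseteq\cD(T')\cup\cD(T'').
\]

We now use twice that no vector space is the union of two proper
subspaces. For fixed $A\in\cA$, the subspaces
$\{B\in\cB:(A,B)\in\cD(T')\}$ and $\{B\in\cB:(A,B)\in\cD(T'')\}$ cover
$\cB$, so one of them equals $\cB$. Hence the subspaces
\begin{gather*}
\{A\in\cA:\{A\}\times\cB\subseteq\cD(T')\},\\
\{A\in\cA:\{A\}\times\cB\subseteq\cD(T'')\}
\end{gather*}
cover $\cA$, and one of them equals $\cA$. This proves (a).

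For (b), apply (a) to a split $X|Y$ of $T$, with $Z=\emptyset$. It shows
that $X|Y$ is compatible with every split of one of the binary trees
$T',T''$, and so is a split of that tree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comb}]
By Lemma~\ref{lem:transfer}(b), every split of a tree in one pair is a
split of a tree in the other. Suppose the pairs differ. By symmetry we
may assume $T_1\notin\{T_3,T_4\}$.

Choose a split of $T_1$ that $T_3$ lacks, and one that $T_4$ lacks. They
are compatible, so they have disjoint sides, $X$ and $Z$ respectively.
The first split must belong to $T_4$ and the second to $T_3$. In
particular they are distinct, so $Y=[n]\setminus(X\cup Z)$ is nonempty.
By Lemma~\ref{lem:transfer}(a), after exchanging $(T_3,X)$ with $(T_4,Z)$
if necessary, no edge of $T_3$ divides both $X$ and $Y$.

Form clusters with respect to a leaf $y\in Y$. Since $X$ is not a cluster
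of $T_3$, it overlaps some cluster $X'$ of $T_3$. Likewise $Z$ overlaps
some cluster $Z'$ of $T_4$. Neither $X'$ nor $Z'$ can be a cluster of
$T_1$, so both are clusters of $T_2$. The edge of $T_3$ defining $X'$
divides $X$, so it does not divide $Y$. As $y\notin X'$, we get
$X'\subseteq X\cup Z$.

Two clusters of the same tree that meet are nested. We apply this in
three trees.
\begin{itemize}
\item In $T_3$: the cluster $X'$ lies in $X\cup Z$ and overlaps $X$, so
it meets both $X$ and $Z$. Hence $Z\subseteq X'$.
\item In $T_2$: the cluster $Z'$ overlaps the subset $Z$ of $X'$, so it
meets $X'$ without containing it. Hence $Z'\subseteq X'$.
\item In $T_4$: the cluster $Z'$ now lies in $X\cup Z$ and overlaps $Z$,
so it meets both $X$ and $Z$. Hence $X\subseteq Z'$.
\end{itemize}
Thus $X\subseteq Z'\subseteq X'$, although $X$ and $X'$ overlap. This
contradiction proves the proposition.
\end{proof}

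The three steps now combine to give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two joins are irreducible, and have the same dimension by
Proposition~\ref{prop:dim}. If one contains the other, they are therefore
equal. By Lemma~\ref{lem:inv}, $\cD(T_1)\cup\cD(T_2)$ is the set of
disjoint pairs $(A,B)$ for which $f_{A,B}$ does not vanish on
$V_{T_1}*V_{T_2}$, and similarly for $T_3,T_4$. Hence
$\cD(T_1)\cup\cD(T_2)=\cD(T_3)\cup\cD(T_4)$, and
Proposition~\ref{prop:comb} applies.
\end{proof}

\begin{ex}
The exceptional configuration of \cite{MMS,APRS} consists of four trees
with the split $123|456$. The cherries of $T_1,T_2,T_3,T_4$ are,
respectively,
\[
\{12,56\},\quad\{13,46\},\quad\{13,56\},\quad\{12,46\}.
\]
Quartets do not distinguish $\{T_1,T_2\}$ from $\{T_3,T_4\}$. Take
$A=\{1,2,5,6\}$ and $B=\{3,4\}$. The paths of $P_T([6])$ pair the leaves
as $12,34,56$ in $T_1$, as $13,24,56$ in $T_3$, and as $12,35,46$ in
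$T_4$. In the last two trees some path joins $A$ to $B$. So $f_{A,B}$
vanishes on $V_{T_3}*V_{T_4}$ but not on $V_{T_1}$. This configuration
needed no separate treatment above.
\end{ex}

\section{Comparing Mixtures without Genericity}
\label{sec:unmixed}

Corollary~\ref{cor:generic} does not say which parameters are
exceptional, nor whether a mixture can imitate an unmixed model. The sign
information in Lemma~\ref{lem:inv} answers both questions for the trees
when branch lengths are positive and finite. It also allows any number of
classes on each tree.

\begin{thm}\label{thm:positive}
Under the JC or K2P model on $n\ge4$ taxa, suppose
\[
\sum_{i=1}^{k}\pi_i\,\psi_{T_i}(s_i)
=\sum_{j=1}^{l}\pi'_j\,\psi_{T'_j}(s'_j),
\]
where all weights are positive and all $s_i,s'_j$ lie in $(0,1)^m$. If
each of the sets $\{T_1,\dots,T_k\}$ and $\{T'_1,\dots,T'_l\}$ contains
at most two distinct trees, then these sets are equal.
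\end{thm}

\begin{proof}
By Lemma~\ref{lem:inv}, $f_{A,B}$ is positive on the left side exactly
when $(A,B)\in\bigcup_i\cD(T_i)$, and on the right side exactly when
$(A,B)\in\bigcup_j\cD(T'_j)$. The two unions are therefore equal. Apply
Proposition~\ref{prop:comb}.
\end{proof}

Related results for the case in which one side involves a single tree
appear in \cite{SV,ARS}. Theorem~\ref{thm:positive} is consistent with
the 5-taxon JC containment $V_{T_3}\subseteq V_{T_1}*V_{T_2}$ of
\cite{APRS}. In the computations reported there, every mixture matching
the unmixed distribution had an edge of length zero or infinity.

\end{document}
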